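# Limits of Delay Efficient Data Retrieving with New-Shorter-than-Used Downloading Times

Claude

*Autonomous unpublished manuscript*

## Abstract

Storage clouds hide slow reads by downloading redundant chunks in parallel. Sun, Zheng, Koksal, Kim and Shroff showed that, in several settings, $L$ downloading threads can be scheduled within a constant gap of the optimal average delay for arbitrary arrivals. For New-Shorter-than-Used (NSU) downloading times, they gave an optimal non-preemptive policy under two conditions: every file uses a repetition code, and every code has distance at least $L$.

We show that neither condition can be dropped, even if one settles for a constant factor. Our lower bounds hold for randomized non-preemptive policies and for *every* positive, non-exponential NSU downloading time with finite variance. With repetition codes of arbitrary distance and $L\ge7$, every online policy has delay gap $\Omega(N)$ and competitive ratio $\Omega(N^{1/3})$ on $N$ requests. The first bound is tight, and a batching policy matches the second when the mean residual downloading time is bounded. With codes of distance $L\ge2$ and arbitrary dimension, no online policy has a bounded competitive ratio.

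## I. Introduction

A file stored with an $(n,k)$ maximum distance separable (MDS) code can be restored from any $k$ of its $n$ chunks. A proxy server may therefore download more than $k$ chunks at once and keep the first $k$ that arrive. Since it has only $L$ threads, it must decide how to share them among the waiting requests.

Sun et al. [1] gave guarantees for this problem that hold for every arrival sequence. For exponential and New-Longer-than-Used downloading times, their delay gaps are constant for any mixture of MDS codes. Their result for NSU times is narrower. It states that a simple non-preemptive policy is delay-optimal if $k_i=1$ for all files and the minimum code distance satisfies $d_{\min}\ge L$ [1, Theorem 7]. Thus every file needs as many replicas as there are threads.

NSU distributions model occasional very slow reads, which are a main reason to use redundancy. One might expect that dropping either condition costs only another constant, as it does for exponential times. In this paper, we prove that it does not. Our contributions are listed below and compared with [1] in Table I. The lower bounds apply to every positive, non-exponential NSU downloading time with finite variance.

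- When the condition $d_{\min}\ge L$ is dropped and $L\ge7$, the best online delay gap on $N$ requests is $\Theta(N)$. This is the order achieved by serving one request at a time. The competitive ratio is $\Omega(N^{1/3})$.
- For repetition codes and NSU times with bounded mean residual life, we design an online policy with competitive ratio $O(N^{1/3})$. Where both results apply, the optimal ratio is $\Theta(N^{1/3})$.
- When the condition $k_i=1$ is dropped, the gap and the ratio are unbounded for every $L\ge2$.

| Result | Codes | Threads | Downloading time | Online performance |
|---|---|---|---|---|
| [1, Thm. 4] | any | any | exponential | constant gap |
| [1, Thm. 7] | $k_i=1$, $d_{\min}\ge L$ | any | NSU | delay-optimal |
| Theorem 1 | $k_i=1$ | $L\ge7$ | NSU, non-exponential, finite variance | gap $\Theta(N)$, ratio $\Omega(N^{1/3})$ |
| Theorem 2 | $k_i=1$ | any | NSU, bounded mean residual life | ratio $O(N^{1/3})$ |
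| Theorem 3 | $d_{\min}\ge L$ | $L\ge2$ | NSU, non-exponential, finite variance | gap and ratio unbounded |

*Table I: Results without preemption. Constants depend on $L$ and on the downloading time distribution.*

## II. Related Work

One line of work proves that particular policies are optimal or nearly so. Chen et al. [2] treated a single highly redundant code with exponential times. The optimality of full replication under NSU (also called New-Worse-than-Used) times was studied in [3], [4]. Sun, Koksal and Shroff [5], [6] extended the methods of [1] to batch jobs and other delay metrics, with and without replication of individual tasks. We know of no earlier lower bound that rules out a constant gap for all online policies in the NSU model of [1].

A second line studies the server time that redundancy consumes. Joshi, Soljanin and Wornell [7] showed that starting replicas simultaneously is cheapest when the tail distribution is log-convex. Our Lemma 1 extends this to the larger NSU class, where the hazard rate need not be monotone. The reduction of adaptive launching to fixed launch times appears for a single task in [8].

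A third line proves online lower bounds for flow time with deterministic processing times. We borrow three devices from it: a long final stream of arrivals, phases of decreasing length [9], and two possible continuations of one input [10]. Related lower bounds are known for jobs with rigid server needs [11], for preemption overheads [12], and for non-preemptive jobs of widely varying sizes [13]. These do not apply directly here, because a request can run on a single thread and can be interrupted between chunks with no overhead. Our upper bound refines the idea of serving successive batches by a makespan algorithm [14].

## III. System Model

### A. Data Storage and Retrieval

We use the model of [1]. An *instance* is a deterministic list $(a_i,k_i,n_i)_{i=1}^N$. Request $i$ arrives at time $a_i\ge0$ and completes at the time $c_i$ when $k_i$ of its $n_i$ chunks have been downloaded. Its code has distance $d_i=n_i-k_i+1$, and $d_{\min}=\min_i d_i$.

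Chunk downloading times are i.i.d. copies of a random variable $X>0$. We choose the time unit so that $\mathbb EX=1$. Let $F$ be the distribution function of $X$, and let $\bar F=1-F$. We write $X_{ij}$ for the duration of the $j$th chunk launched for request $i$, and $s_i$ for the time of its first launch.

### B. Thread Scheduling and Delay Metrics

Each of the $L$ threads downloads one chunk at a time, and each chunk is launched at most once. Preemption is not allowed: a thread is released only when its chunk or its request completes.

A policy knows $F$ and may idle or randomize. It does not know the durations of unfinished chunks. We consider only policies that complete all requests almost surely.

**Definition 1.** A policy is *online* if it receives no information about a request before that request arrives.

Let $Q(t)$ be the number of requests present at time $t$. The total and average flow times of policy $\pi$ are
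$$\Phi_\pi=\sum_i\mathbb E(c_i-a_i)=\int_0^\infty\mathbb EQ(t)\,dt,\qquad \overline D_\pi=\Phi_\pi/N .$$
As in [1], $\overline D_{\rm opt}=\Phi_{\rm opt}/N$ is the infimum over online policies for the given instance. The comparison policy may depend on the instance, but it does not see future downloading times.

**Definition 2.** The *delay gap* and the *competitive ratio* of $\pi$ on a class of instances are the suprema of $\overline D_\pi-\overline D_{\rm opt}$ and of $\overline D_\pi/\overline D_{\rm opt}$ over that class.

The letters $c$ and $C$ denote positive constants that depend only on $L$ and $F$. They may change from line to line.

### C. NSU Downloading Times

**Definition 3.** $X$ is *NSU* if $\bar F(s+t)\ge\bar F(s)\bar F(t)$ for all $s,t\ge0$. It has *bounded mean residual life* if
$$m^*=\sup_{t\ge0}\mathbb E[X-t\mid X>t]<\infty .$$

Finite mixtures of exponentials, including the one simulated in [1], have both properties.

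An NSU tail is continuous, since $\bar F(s)-\bar F(s+t)\le F(t)$. Hence simultaneous chunk completions have probability zero. Also, $\bar F(mt)\ge\bar F(t)^m$ implies that $0<\bar F(t)<1$ for all $t>0$.

No thread is released between two chunk completions, so at most $L$ chunks are served in that period. Therefore, given the history at any stopping time,
$$\mathbb P(\text{no chunk completes in the next } s \text{ time units})\ge\bar F(s)^L. \tag{1}$$
Define
$$\theta_n=\int_0^\infty\bar F(s)^n\,ds,\qquad w_n=n\theta_n .$$
These are the mean duration and the mean thread time of a request whose $n$ replicas are launched together. Every request has mean flow time at least $\theta_L$.

## IV. The Cost of Staggered Downloading

Consider a request with code $(n,1)$. Its $j$th replica is launched at time $t_j$ if the request is still unfinished, where $0=t_1\le\dots\le t_n\le\infty$. Its expected thread time is
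$$W(\mathbf t)=\int_0^\infty \#\{j:t_j\le s\}\prod_{j=1}^n\bar F(s-t_j)\,ds .$$
For exponential times, $W(\mathbf t)=1$ for every $\mathbf t$. Every other NSU distribution penalizes staggering.

**Lemma 1.** *Suppose that $X$ is NSU and not exponential. Then $1=w_1>w_2>\cdots$. For every $\varepsilon>0$ there is $\eta_\varepsilon>0$ such that, for all $n\le L$ and all $\mathbf t$,*
$$W(\mathbf t)\ge w_n+\eta_\varepsilon\mathbf 1\{t_n>\varepsilon\}.$$

*Proof.* See Appendix A. ∎

The lemma applies to adaptive policies as follows. Fix an instance, a policy, and a request $i$ with $k_i=1$ and $n_i\le L$. Let $\mathcal G_i$ be generated by the policy's random seed and the chunk durations of all other requests.

Run the policy as if no chunk of request $i$ ever completed. This gives $\mathcal G_i$-measurable launch times $s_i+\mathbf t_i$. The true run agrees with this run until request $i$ completes. Hence the total thread time $W_i$ of the request satisfies
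$$\mathbb E[W_i\mid\mathcal G_i]=w_{n_i}+e_i,\qquad e_i\ge\eta_\varepsilon\mathbf 1\{t_{i,n_i}>\varepsilon\}. \tag{2}$$
We call $w_{n_i}$ the *nominal work* of the request. Note also that $c_i-s_i\le X_{i1}$ and $W_i\le LX_{i1}$.

## V. Delay Limits of Online Policies

### A. Repetition Codes, General Storage Redundancy

By Lemma 1, a policy avoids waste only if it divides the threads exactly among fully replicated requests. The right division can depend on future arrivals.

**Example 1.** Let $L=8$, and suppose that many files with two or three replicas are waiting. The threads can be divided as $3+3+2$ or as $2+2+2+2$. If files with six replicas arrive next, the two-replica files should have been saved to accompany them. If files with five replicas arrive, the three-replica files should have been saved.

**Theorem 1.** *Suppose that (i) $L\ge7$, (ii) preemption is not allowed, and (iii) $X$ is NSU, is not exponential, and has finite variance. Then there are $c,N_0>0$ with the following property. For every online policy $\pi$ and every $N\ge N_0$, there are instances $I,I'$ with at most $N$ requests, all with $k_i=1$, such that*
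$$\overline D_\pi(I)\ge\overline D_{\rm opt}(I)+cN,\qquad \overline D_\pi(I')\ge cN^{1/3}\,\overline D_{\rm opt}(I').$$

*Proof.* We outline the argument here and give the details in Appendix B. A choice like that of Example 1, sustained for time $T$, forces $\Omega(T)$ wasted thread time. A nearly critical stream of $M$ further requests preserves the resulting backlog, at cost $\Omega(TM)$. A policy that chose correctly pays $O(T^2+M\sqrt T+M^2/T)$. We take $T$ proportional to $M$ for the gap, and $T=M^{2/3}$ for the ratio. ∎

The order of the gap is tight, because serving requests one at a time gives $\overline D_\pi\le N$. We next match the ratio.

For a set $A$ of requests that are all present at time zero, let $Y$ be the time needed to complete them. Let $\tau(A)$ be the infimum of $\mathbb EY$ over all policies. The following lemma shows that no policy can suppress the fluctuations of $Y$.

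**Lemma 2.** *Suppose that (i) $k_i=1$ for all $i$, (ii) preemption is not allowed, and (iii) $X$ is NSU with bounded mean residual life. Then there are $\kappa,p_0>0$ such that, for every nonempty $A$:*

*(a) every policy satisfies $\mathbb P\big(Y\ge\tau(A)+2\kappa\sqrt{|A|}\big)\ge p_0$;*

*(b) some policy satisfies $\mathbb EY\le\tau(A)+\kappa/2$ and $\mathbb E(Y-\tau(A))^2\le C|A|$.*

*Proof.* See Appendix C. ∎

Give each set the time budget $B(A)=\tau(A)+\kappa\sqrt{|A|}$. We propose an Adaptive Window Batching policy (**AWB**):

*Set $z_1=0$ and $\Lambda_1=1$. Round $j$ takes place at time $z_j+\Lambda_j$. Let $A_j(u)$ be the set of requests that arrived in $[z_j,z_j+u)$. Choose $u_j\in[\Lambda_j/3,\Lambda_j/2]$ to minimize $B(A_j(u))-u$. Release the batch $A_j=A_j(u_j)$, and set*
$$z_{j+1}=z_j+u_j,\qquad \Lambda_{j+1}=\max\{1,\ \Lambda_j-u_j+B(A_j)\}.$$
*Serve the released batches one after another, using the policies of Lemma 2(b).*

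The minimum exists because $B(A_j(u))$ is nondecreasing and left-continuous in $u$. The policy is online and does not need to know $N$.

**Theorem 2.** *Under the conditions of Lemma 2, every instance with $N$ requests satisfies*
$$\overline D_{\rm AWB}\le CN^{1/3}\,\overline D_{\rm opt}.$$

*Proof.* See Appendix D. ∎

AWB solves a stochastic makespan problem for each candidate batch. We use it to determine the optimal ratio and make no claim about its computational cost.

### B. General Codes, High Storage Redundancy

We now keep $d_{\min}\ge L$ and allow $k_i>1$. While a large file is being downloaded, its threads become free at different times. A small request that interrupts it must usually launch its replicas at different times, or hold threads idle until all are free. Both choices waste capacity. Serving small requests in batches reduces the waste but delays them.

**Theorem 3.** *Suppose that (i) $L\ge2$, (ii) preemption is not allowed, and (iii) $X$ is NSU, is not exponential, and has finite variance. Then, for every online policy $\pi$ and every $\rho\ge1$, there is a finite instance with $d_i=L$ for all $i$ such that*
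$$\overline D_\pi>\rho\,\overline D_{\rm opt}.$$

*Proof.* See Appendix E. ∎

The dimensions $k_i$ in these instances grow with $\rho$. Since $\overline D_{\rm opt}\ge\theta_L$, the delay gap is also unbounded. For exponential times and $d_{\min}\ge L$, on the other hand, [1, Theorem 3] gives a non-preemptive online policy with gap at most $\mathbb EX$. This yields a characterization.

**Corollary 1.** *Suppose that (i) $L\ge2$, (ii) preemption is not allowed, and (iii) $X$ is NSU with finite variance. Then some online policy has a bounded delay gap on the instances with $d_{\min}\ge L$ if and only if $X$ is exponential. The same holds for a bounded competitive ratio.*

## VI. Conclusions

The constant gaps that [1] obtains for exponential times and general codes extend, without preemption and for $L\ge2$, to no other positive NSU downloading time of finite variance. For repetition codes, $L\ge7$ and bounded mean residual life, the optimal competitive ratio for these distributions is $\Theta(N^{1/3})$. Several questions remain open:

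- What is the optimal ratio for repetition codes when $L\le6$?
- Does Theorem 2 hold under finite variance alone, or with a low-complexity policy?
- How fast does the ratio in Theorem 3 grow with $N$ and $\max_i k_i$?

## Appendix A: Proof of Lemma 1

Let $H=-\ln\bar F$. This function is continuous, nondecreasing and subadditive. For $t>0$, define
$$J_\alpha(t)=\frac{\alpha\int_0^t\bar F(s)^\alpha\,ds}{1-\bar F(t)^\alpha}.$$
We first show that $J_\alpha(t)$ is monotone in $\alpha$.

**Lemma 3.** *Let $0<\alpha<\gamma$. Then $J_\alpha(t)\ge J_\gamma(t)$, with equality only if $H$ is linear on $[0,t]$. If $X$ is not exponential, then $w_\alpha>w_\gamma$.*

*Proof.* Let $g(y)=\min\{x\ge0:H(x)\ge y\}$ and $G(y)=\int_0^yg$. If $x<g(a)$ and $x'<g(b)$, then $H(x+x')<a+b$. So $g$ is superadditive, and
$$\Gamma(y):=yg(y)-2G(y)=\int_0^y[g(y)-g(v)-g(y-v)]\,dv\ge0 .$$
Put $h=H(t)$ and
$$\psi(y)=\frac{\alpha e^{-\alpha y}}{1-e^{-\alpha h}}-\frac{\gamma e^{-\gamma y}}{1-e^{-\gamma h}},\qquad K(y)=\frac1{y^2}\int_0^yv\psi'(v)\,dv .$$
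Then $\psi'=yK'+2K$. Since $\int_0^h\psi=0$, we also have $\psi(h)=hK(h)$. Fubini's theorem and integration by parts give
$$\begin{aligned}J_\alpha(t)-J_\gamma(t)&=\int_0^t\psi(H(s))\,ds=t\psi(h)-\int_0^h\psi'(y)g(y)\,dy\\&=K(h)\,[ht-2G(h)]+\int_0^h(-K'(y))\,\Gamma(y)\,dy .\end{aligned}\tag{3}$$
Here $ht-2G(h)\ge\Gamma(h)\ge0$, because $t\ge g(h)$.

It remains to find the signs of $K$ and $K'$. A change of variables shows that
$$K(y)=\frac{\int_0^\gamma ve^{-vy}\,dv}{1-e^{-\gamma h}}-\frac{\int_0^\alpha ve^{-vy}\,dv}{1-e^{-\alpha h}} .$$
Let $V_\alpha$ be exponential with rate $h$, conditioned to be at most $\alpha$. Define $V_\gamma$ likewise. Then
$$hK(y)=\mathbb E\big[V_\gamma e^{(h-y)V_\gamma}\big]-\mathbb E\big[V_\alpha e^{(h-y)V_\alpha}\big],$$
$$-hK'(y)=\mathbb E\big[V_\gamma^2 e^{(h-y)V_\gamma}\big]-\mathbb E\big[V_\alpha^2 e^{(h-y)V_\alpha}\big].$$
Both are positive for $y\le h$, because $V_\gamma$ is strictly stochastically larger than $V_\alpha$. Hence (3) is nonnegative.

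If (3) vanishes, then $yG'=2G$ almost everywhere on $(0,h)$, and $ht=2G(h)$. This forces $g(y)=ty/h$ on $(0,h)$, so $H$ is linear on $[0,t]$.

Finally, let $t\to\infty$ in (3). By Fatou's lemma,
$$w_\alpha-w_\gamma\ge\int_0^\infty\Gamma(y)\int_\alpha^\gamma v^2e^{-vy}\,dv\,dy .$$
The right side is positive unless $g$ is linear, that is, unless $X$ is exponential. ∎

*Proof of Lemma 1.* We show that $W(\mathbf t)>w_n$ unless all launch times are equal. First let all $t_j$ be finite, and use induction on the number of distinct times.

Suppose that $\alpha$ replicas are launched at time $0$, and $\gamma-\alpha$ at the next launch time $t>0$. Let $\mathbf t'$ launch all $\gamma$ of them at time $0$, and let $\mathbf t''$ launch all of them at time $t$. The other launches are unchanged. Both schedules have fewer distinct times, and $W$ is invariant under a common shift. Hence $W(\mathbf t'),W(\mathbf t'')\ge w_n$.

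Put $q=\bar F(t)$ and $\lambda=(1-q^\alpha)/(1-q^\gamma)\in(0,1)$. For $s\ge t$, the NSU property gives
$$z(s):=\bar F(s)/\bar F(s-t)\in[q,1].$$
Let $\omega(s)>0$ be the integrand of $W(\mathbf t'')$ for $s\ge t$. Splitting the integrals at $t$ gives
$$\begin{aligned}W(\mathbf t)-\lambda W(\mathbf t')-(1-\lambda)W(\mathbf t'')={}&(1-q^\alpha)\,[J_\alpha(t)-J_\gamma(t)]\\&+\int_t^\infty\omega(s)\,[z(s)^\alpha-\lambda z(s)^\gamma-(1-\lambda)]\,ds .\end{aligned}$$
The first term is nonnegative by Lemma 3. The last bracket is nonnegative because $v^{\alpha/\gamma}$ lies above its chord on $[q^\gamma,1]$. It vanishes only when $z(s)\in\{q,1\}$.

Suppose that both terms vanish. Then $H$ is linear on $[0,t]$. Moreover $z\equiv q$, since $z$ is continuous and $z(t)=q$. Thus $H(s)=H(s-t)+H(t)$ for all $s\ge t$, and $X$ is exponential. This is a contradiction, so $W(\mathbf t)>w_n$.

If only $m<n$ launch times are finite, then $W(\mathbf t)\ge w_m>w_n$.

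The integrand of $W$ is at most $n\bar F(s)$. By dominated convergence, $W$ is continuous on the compact set $\{0=t_1\le\dots\le t_n\le\infty\}$. Its minimum over $t_n\ge\varepsilon$ therefore exceeds $w_n$. ∎

## Appendix B: Proof of Theorem 1

A request has *type* $j$ if its code is $(j,1)$. A *packing* is a vector $P$ of nonnegative integers with $\sum_jjP_j=L$. We also write a packing as a list of its parts.

**Lemma 4.** *For $L\ge7$, there are packings $P^1,P^2,R^1,R^2$ and linear functions $f_1,f_2$ with the following properties. Let $S$ be the support of $P^1+P^2$, and let $S_\sigma$ be the support of $P^\sigma+R^\sigma$. For $\sigma=1,2$:*

*(a) $P^1+P^2\le L(P^\sigma+R^\sigma)$ coordinatewise;*

*(b) $f_\sigma(P^\sigma)=f_\sigma(R^\sigma)=0$, and $f_\sigma\ge0$ on all packings supported on $S_\sigma$;*

*(c) $f_1+f_2\ge1$ on all packings supported on $S$.*

*Proof.* Let $L\ge8$. The packings into twos and threes have $(P_2,P_3)=(x+3j,\,y-2j)$ for $j=0,\dots,J$, where $J\ge1$. Let $P^1$ and $P^2$ be those with $j=0$ and $j=J$. Take $R^1=\{L-2,2\}$, $R^2=\{L-3,3\}$, and
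$$f_1(u)=P^1_3(u_2-u_{L-2})-P^1_2u_3,\qquad f_2(u)=P^2_2(u_3-u_{L-3})-P^2_3u_2 .$$
On the $j$th packing, $f_1=jL$ and $f_2=(J-j)L$. The only other packing supported on $S_\sigma$ is $R^\sigma$, where $f_\sigma=0$. This gives (b) and (c).

For $L=7$, take $P^1=\{5,1,1\}$, $P^2=\{3,3,1\}$, $R^1=\{4,3\}$, $R^2=\{5,2\}$, and
$$f_1(u)=u_1+3u_3-3u_4-2u_5,\qquad f_2(u)=2u_1+u_2-u_3-u_5 .$$
Among packings supported on $S_1$, the function $f_1$ vanishes on $P^1$, $R^1$ and $\{4,1,1,1\}$, and is positive on the rest. Among those supported on $S_2$, the function $f_2$ vanishes on $P^2$ and $R^2$, and is positive on the rest. This again gives (b) and (c).

In both cases $S\subseteq S_\sigma$, and the entries of $P^1+P^2$ are at most $L$. This gives (a). ∎

*Proof of Theorem 1.* Let $M$ be a large integer and let $M^{2/3}\le T\le M$. A *block* of a packing $P$ consists of $P_j\lfloor T/\theta_j\rfloor$ requests of each type $j$. Its nominal work is $LT-O(1)$.

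Put $t_0=2LT$, and let $\delta>0$ be a constant to be fixed in Step 3. Instance $I_\sigma$ has the following arrivals:

- At time $0$, one block of $P^1$ and one block of $P^2$ arrive.
- At time $T$, further requests bring the total to $L$ blocks of $P^\sigma$ and $L$ blocks of $R^\sigma$. This is possible by Lemma 4(a).
- For $r=1,\dots,M$, a request of type $L$ arrives at time $t_0+r(\theta_L+\delta T/M)$.

There are at most $CM$ requests.

*Step 1: An upper bound on the optimum.* Serve the blocks one after another, those of $P^\sigma$ first, and start the second block no earlier than $T$. Within a block, divide the threads into groups according to its packing. Each group of size $j$ serves $\lfloor T/\theta_j\rfloor$ requests in turn, launching all replicas together.

The time taken by a group has mean at most $T$ and variance $O(T)$. So the expected overrun of the last block beyond $t_0$ is $O(\sqrt T)$. Then serve the final $M$ requests in order, each with all threads.

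We use Kingman's bound [15]. Consider an initially empty single-server queue with constant interarrival time $a$ and i.i.d. service times of mean $m<a$ and variance $v$. Every customer then has mean waiting time at most $v/(2(a-m))$. Adding the initial overrun, we obtain
$$\Phi_{\rm opt}(I_\sigma)\le C\,(T^2+M\sqrt T+M^2/T). \tag{4}$$

*Step 2: An online policy wastes capacity.* Run $\pi$ on $I_\sigma$. With $e_i$ as in (2), define the nondecreasing function
$$Z_\sigma(t)=\mathbb E[\text{idle thread time in }[0,t]]+\mathbb E\sum_{i:s_i<t}e_i .$$
Let $y_j(t)$ be the number of threads serving type $j$ at time $t$, divided by $j$. Put
$$\bar y=\mathbb E\int_0^{t_0}y(t)\,dt,\qquad y^*=LT(P^\sigma+R^\sigma).$$
The event $\{s_i<t_0\}$ belongs to $\mathcal G_i$, so (2) gives
$$\sum_jj(\bar y_j-y_j^*)^+\le\mathbb E\sum_{i:s_i<t_0}e_i .$$
Since $\sum_jjy^*_j=Lt_0$, the sum $\sum_jj(y_j^*-\bar y_j)$ equals the expected idle thread time. Hence $\sum_jj|\bar y_j-y_j^*|\le2Z_\sigma(t_0)$. As $f_\sigma(y^*)=0$, it follows that
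$$f_\sigma(\bar y)\le CZ_\sigma(t_0). \tag{5}$$

Call a time *packed* if no thread is idle and every request in service has all its replicas running. Given $\mathcal G_i$, request $i$ is in service with replicas missing for an expected time of at most
$$\min\{t_{i,n_i},1\}\le\varepsilon+e_i/\eta_\varepsilon .$$
So the expected unpacked time $U_\sigma$ before $t_0$ satisfies
$$U_\sigma\le C\varepsilon T+(1+1/\eta_\varepsilon)Z_\sigma(t_0). \tag{6}$$

At a packed time before $t_0$, the vector $y(t)$ is a packing supported on $S_\sigma$. At all times $|f_\sigma(y(t))|\le C$. By Lemma 4(b) and (5),
$$\mathbb E\int_0^Tf_\sigma(y(t))\,\mathbf 1\{t\text{ is packed}\}\,dt\le C\,(Z_\sigma(t_0)+U_\sigma).$$
Before time $T$, the policy behaves identically on $I_1$ and $I_2$, and only types in $S$ are present. Add the two inequalities and use Lemma 4(c) and (6). This gives
$$T\le C\varepsilon T+C(1+1/\eta_\varepsilon)\,(Z_1(t_0)+Z_2(t_0)).$$
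Fix $\varepsilon$ with $C\varepsilon\le1/2$. Then $Z_\sigma(t_0)\ge c_0T$ for some $\sigma$, where $c_0>0$ depends on neither $\pi$ nor $\delta$. We use this $\sigma$ from now on.

*Step 3: The backlog persists.* Let $t_0\le t\le t_0+M\theta_L$. The nominal work that has arrived by time $t$ is at least $Lt-L\delta T-C$.

All requests started before $t$ complete by $t+\max_iX_{i1}$. Finite variance gives $\mathbb E\max_iX_{i1}\le C\sqrt M$. By (2),
$$\mathbb E\sum_{i:s_i<t}w_{n_i}+Z_\sigma(t)\le Lt+C\sqrt M .$$
Each waiting request has nominal work at most $1$. Therefore
$$\mathbb EQ(t)\ge(c_0-L\delta)T-C\sqrt M .$$
Take $\delta=c_0/(2L)$. Since $T\ge M^{2/3}$, we get $\Phi_\pi(I_\sigma)\ge cTM$ for large $M$.

We now compare with (4). For $T=M^{2/3}$, the ratio is at least $cM^{1/3}$. For $T=\beta M$,
$$\Phi_\pi-\Phi_{\rm opt}\ge(c\beta-C\beta^2)M^2-o(M^2),$$
so a small constant $\beta$ gives a delay gap of order $M$. Taking $M=\lfloor N/C\rfloor$ completes the proof. ∎

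## Appendix C: Proof of Lemma 2

A policy can simulate absent requests with its random seed, or serve extra requests one at a time. Together with (1), this gives
$$\theta_L|A|\le\tau(A)\le|A|,\qquad 0\le\tau(A)-\tau(A')\le|A\setminus A'|\quad\text{for }A'\subseteq A. \tag{7}$$

We may assume that the policy never idles all threads while requests remain. Nothing is observed during such a period, so it can be skipped, and this only reduces $Y$.

Let $n=|A|$ and $b_0=0$, and let $b_1<\dots<b_n=Y$ be the completion times. Let $\mathcal F_r$ be the history at $b_r$, including the seed. The interval $b_r-b_{r-1}$ is at most the residual duration of one chunk. By Markov's inequality, a chunk of any age survives a further $2m^*$ time units with probability at most $1/2$. Hence
$$\mathbb E[(b_r-b_{r-1})^4\mid\mathcal F_{r-1}]\le C .$$

Let $V_r$ be the essential infimum of the conditional expected finishing time, given $\mathcal F_r$, over all ways to continue from $b_r$. Then $V_0=\tau(A)$ and $V_n=Y$. One way to continue is to follow the given policy until $b_{r+1}$ and act nearly optimally afterwards. So $(V_r)$ is a submartingale.

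Let $A_r$ be the set of requests not started before $b_r$. Then
$$0\le V_r-b_r-\tau(A_r)\le Lm^* .$$
For the lower bound, simulate the requests in service. For the upper bound, let them finish before serving $A_r$. Since $|A_{r-1}\setminus A_r|\le L$, (7) gives a constant $C_1$ with
$$|V_r-V_{r-1}-(b_r-b_{r-1})|\le C_1 .$$

Write the Doob decomposition as $V_r=\tau(A)+\mathcal M_r+\mathcal D_r$. Here $\mathcal M$ is a martingale, and the increments of $\mathcal D$ lie in $[0,C_2]$ for a constant $C_2$.

The increments of $\mathcal M$ have bounded fourth moments. The $r$th increment exceeds $1$ whenever $b_r-b_{r-1}>C_1+C_2+1$. By (1), this has probability at least $c$. Orthogonality of the increments and Burkholder's inequality now give
$$cn\le\mathbb E\mathcal M_n^2\le Cn,\qquad \mathbb E\mathcal M_n^4\le Cn^2 .$$
By Hölder's inequality,
$$2\,\mathbb E\mathcal M_n^+=\mathbb E|\mathcal M_n|\ge\frac{(\mathbb E\mathcal M_n^2)^{3/2}}{(\mathbb E\mathcal M_n^4)^{1/2}}\ge c\sqrt n .$$
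The Paley–Zygmund inequality yields constants $\kappa,p_0>0$ with $\mathbb P(\mathcal M_n\ge2\kappa\sqrt n)\ge p_0$. Since $Y\ge\tau(A)+\mathcal M_n$, part (a) follows.

For part (b), choose a policy with $\mathbb E\mathcal D_n=\mathbb EY-\tau(A)\le\kappa/2$. Since $0\le\mathcal D_n\le C_2n$, we have $\mathbb E\mathcal D_n^2\le Cn$. Thus $\mathbb E(\mathcal M_n+\mathcal D_n)^2\le Cn$. ∎

## Appendix D: Proof of Theorem 2

Fix an instance and a comparison policy $\pi$. Let $Q(t)$ and $\Phi\ge\theta_LN$ be its queue length and total flow time. Write $\nu_j=|A_j|$ and $B_j=B(A_j)$.

The batches and the numbers $\Lambda_j$ are deterministic. Every request joins a batch, because $u_j\ge1/3$. From the definition of AWB and (7),
$$\Lambda_j\le2\Lambda_{j+1},\qquad \theta_L\nu_j\le B_j\le\Lambda_{j+1}. \tag{8}$$

*Step 1: The drift of $\Lambda_j$.* Fix $u\in[\Lambda_j/3,\Lambda_j/2]$ and let $A=A_j(u)$. Serve $A$ by imitating $\pi$ on $[z_j,z_j+u]$, simulating its earlier history and all other requests. Then let the running requests of $A$ finish, and serve the rest one at a time.

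This policy satisfies $\mathbb E(Y-u)^+\le m^*\,\mathbb EQ(z_j+u)$. By Lemma 2(a), $\mathbb E(Y-u)^+\ge p_0(\tau(A)+2\kappa\sqrt{|A|}-u)$. Therefore
$$B(A)-u\le C\,\mathbb EQ(z_j+u)-\kappa\sqrt{|A|}.$$
If $B(A)\ge u/2$, then $|A|\ge c\Lambda_j$ by (7). Otherwise $B(A)-u\le-\Lambda_j/6$. In both cases,
$$B(A)-u\le C\,\mathbb EQ(z_j+u)-c\sqrt{\Lambda_j}.$$
The minimum over $u$ is at most the average, so
$$B_j-u_j\le\frac{C\phi_j}{\Lambda_j}-c\sqrt{\Lambda_j},\qquad\text{where }\ \phi_j=\int_{z_j+\Lambda_j/3}^{z_j+\Lambda_j/2}\mathbb EQ(t)\,dt . \tag{9}$$
These intervals are disjoint, because $z_{j+1}+\Lambda_{j+1}/3\ge z_j+5\Lambda_j/9$. Hence $\sum_j\phi_j\le\Phi$.

Let $\phi_j'$ be the total expected flow time of the requests of $A_j$ under $\pi$, so that $\sum_j\phi'_j=\Phi$. We claim that, for some $c\le1$,
$$\Lambda_{j+1}^2\le\Lambda_j^2-c\Lambda_j^{3/2}\,\mathbf 1\{\Lambda_{j+1}>1\}+C(\phi_j+\phi_j'). \tag{10}$$
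This is clear if $\Lambda_{j+1}=1$. Otherwise $\Lambda_{j+1}-\Lambda_j=B_j-u_j$, and there are two cases.

**Case 1:** $\nu_j\le2\Lambda_j/\theta_L$. Then $\Lambda_j\le\Lambda_j+\Lambda_{j+1}\le C\Lambda_j$. Multiplying (9) by $\Lambda_j+\Lambda_{j+1}$ gives (10).

**Case 2:** $\nu_j>2\Lambda_j/\theta_L$. By (1), the $r$th completion after $z_j$ occurs at mean time at least $z_j+r\theta_L$. All requests of $A_j$ arrive by $z_j+\Lambda_j/2$. Hence
$$\phi_j'\ge\theta_L\nu_j^2/2-\nu_j\Lambda_j/2\ge\theta_L\nu_j^2/4 .$$
Since $\Lambda_{j+1}\le C\nu_j$ in this case, (10) follows.

Now sum (10) over $j$, and note that $\Lambda_j>2$ implies $\Lambda_{j+1}>1$. With $\Lambda_*=\sup_j\Lambda_j$, we obtain
$$\Lambda_*^2\le C\Phi,\qquad\sum_{j:\Lambda_j>2}\Lambda_j^{3/2}\le C\Phi . \tag{11}$$

*Step 2: The planned delay.* Let $\Psi=\sum_j\nu_j\Lambda_{j+1}$. Clearly $\Psi\le N\Lambda_*$. By (8) and (11), we also have
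$$\Psi\le2N+C\sum_{j:\Lambda_j>2}\Lambda_j^2\le C\Lambda_*^{1/2}\Phi .$$
Multiply the first bound by the square of the second. This gives $\Psi^3\le CN\Lambda_*^2\Phi^2\le CN\Phi^3$, so $\Psi\le CN^{1/3}\Phi$.

*Step 3: The random overruns.* Suppose that batch $j$ starts $O_j$ time units after its release and takes time $Y_j$. Rounds $j$ and $j+1$ are at least $B_j$ apart. Thus $O_1=0$ and $O_{j+1}\le(O_j+Y_j-B_j)^+$.

The variable $Y_j$ is independent of $O_j$. By Lemma 2(b), $\mathbb E(Y_j-B_j)\le-\kappa\sqrt{\nu_j}/2$ and $\mathbb E(Y_j-B_j)^2\le C\nu_j$. Both bounds also hold for empty batches. Therefore
$$\mathbb EO_{j+1}^2\le\mathbb EO_j^2-\kappa\sqrt{\nu_j}\,\mathbb EO_j+C\nu_j .$$
Summing gives $\mathbb EO_j\le C\sqrt N$ and $\sum_j\sqrt{\nu_j}\,\mathbb EO_j\le CN$.

Batches with $\nu_j\le\sqrt N$ thus contribute at most $CN^{5/4}$ to $\sum_j\nu_j\mathbb EO_j$. The other batches contribute at most $C\sum_j\nu_j^2\le C\Psi$.

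A request in batch $j$ has flow time at most $\Lambda_j+O_j+Y_j$. By (8) and Step 2,
$$\Phi_{\rm AWB}\le C\Psi+CN^{5/4}\le CN^{1/3}\Phi .$$
Taking the infimum over $\pi$ proves the theorem. ∎

## Appendix E: Proof of Theorem 3

A *small* request has code $(L,1)$ and nominal work $w_L$. A *large* request of size $k$ has code $(k+L-1,k)$ and nominal work $k$. Both codes have distance $L$.

Let $T$ be a multiple of $20$. In a *phase* of length $T$, a small request arrives at the start and then every $20$ time units, $T/20$ in all. One large request of size $\lceil LT-w_LT/20\rceil$ also arrives at the start. The nominal work of the phase is at least $LT$.

Define the *excess* of the phase as $\mathcal E=\sum(W_i-w_L)$, summed over its small requests. Let $\mathcal U$ be the thread time during the phase that is not spent on its requests. We first show that prompt service of the small requests wastes capacity.

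**Lemma 5.** *For every $G\ge1$ there is $\gamma>0$ such that the following hold as $T\to\infty$, uniformly over all policies and all instances that contain a phase of length $T$.*

*(a) With probability $1-o(1)$, we have $\mathcal E\ge-T^{4/5}$.*

*(b) With probability at least $0.9-o(1)$, either the small requests of the phase spend more than $GT$ total time in the system during the phase, or $\mathcal E+\mathcal U\ge\gamma T$.*

*Proof.* All requests mentioned in this proof belong to the phase. Fix $\varepsilon\in(0,1/2)$. For a small request $i$, let $\chi_i$ indicate that at time $s_i+\varepsilon$ it is unfinished and holds fewer than $L$ threads. By (2), the variable $\xi_i=W_i-w_L-\eta_\varepsilon\chi_i$ satisfies $\mathbb E[\xi_i\mid\mathcal G_i]\ge0$.

Let $\mathcal H_i\subseteq\mathcal G_i$ be the history at time $s_i$, and put $\zeta_i=\xi_i-\mathbb E[\xi_i\mid\mathcal H_i]$. Then $\zeta_i\le\xi_i$, and $\mathbb E\zeta_i^2$ is bounded.

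The variable $\zeta_i\mathbf 1\{c_i\le s_l\}$ is $\mathcal H_l$-measurable, so its product with $\zeta_l$ has mean zero. Only pairs with overlapping service remain. In each such pair, one request is in service when the other starts, and at most $L$ requests are in service at any time. By the Cauchy–Schwarz inequality,
$$\mathbb E\Big(\sum_i\zeta_i\Big)^2\le2L\,\mathbb E\Big[\max_i|\zeta_i|\sum_l|\zeta_l|\Big]=O(T^{3/2}).$$
By Chebyshev's inequality, with probability $1-o(1)$,
$$\mathcal E\ge\eta_\varepsilon\sum_i\chi_i-T^{4/5}. \tag{12}$$
This proves (a).

For (b), put $\Delta=800G$. Divide the phase into $\lfloor T/(2\Delta)\rfloor$ disjoint pairs of consecutive cells of length $\Delta$, ignoring any remainder. Call a time $t$ *covered* if a small request is in service at some point of $(t-1,t)$.

The covered times have measure at most $\sum_i(X_{i1}+1)$, summed over the small requests. This sum has mean $T/10$, and it is at most $T/8$ with probability $1-o(1)$. In that event, at most $T/(8\Delta)$ cells are entirely covered.

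If no small request starts in a cell, then at least $\Delta/50$ of them wait throughout its second half. So if their total time in the system during the phase is at most $GT$, there are at most $100GT/\Delta^2=T/(8\Delta)$ such cells.

Under these two conditions, at least $T/(4\Delta)-1$ pairs have an uncovered time in the first cell and a start in the second. In each such pair, select a small request $i$ that is first to start at or after the uncovered time. No small request is in service during $(s_i-1,s_i)$. In particular, the selected start times are at least $1$ apart.

Discard the first and last selected requests. For large $T$, at least $T/(5\Delta)$ remain. Their intervals $(s_i-\varepsilon,s_i+\varepsilon]$ are disjoint and lie inside the phase. For each of them, one of the following holds:

1. Some thread does no work for the phase during $(s_i-\varepsilon,s_i)$.
2. $\chi_i=1$.
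3. $\min_lX_{il}\le\varepsilon$.
4. Two chunks of the large request complete in the interval.
5. The large request completes in the interval.

Indeed, suppose that alternatives 1–3 fail. Then every thread serves the large request at some point of $(s_i-\varepsilon,s_i)$, and serves request $i$ at time $s_i+\varepsilon$. Since $L\ge2$ and preemption is not allowed, alternative 4 or 5 holds.

Alternative 5 occurs at most once. The large request has at most $LT$ chunk completions. By (1), each is followed by another within $2\varepsilon$ with probability at most $LF(2\varepsilon)$. So alternatives 3 and 4 occur at most $2L^2F(2\varepsilon)T$ times in expectation.

Choose $\varepsilon$ so that this bound is at most $T/(100\Delta)$. With probability at least $0.9$, they then occur at most $T/(10\Delta)$ times. In that case, alternatives 1 and 2 occur at least $T/(10\Delta)-1$ times. Each occurrence adds $\varepsilon$ to $\mathcal U$ or $1$ to $\sum_i\chi_i$. By (12), part (b) holds with $\gamma=\min\{\varepsilon,\eta_\varepsilon\}/(20\Delta)$. ∎

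*Proof of Theorem 3.* Suppose that $\Phi_\pi\le\rho\,\Phi_{\rm opt}$ on all instances with $d_i=L$. Fix an integer $p>10\rho$. We will choose positive rational constants $\beta_1=1,\beta_2,\dots,\beta_{p+1}$ with $\beta_{i+1}\le\beta_i/2$, and then integers $b$ and $M$. After that, $T\to\infty$ through values that make every $\beta_iT$ a multiple of $20b$. Write $\beta=\beta_{p+1}$.

Instance $I$ consists of $p$ consecutive phases of lengths $\beta_1T,\dots,\beta_pT$. They end at a time $t_0\le2T$. Instance $I'$ adds $M$ large requests of size $L\beta T$, which arrive at the times $t_0+r\beta T$ for $r=0,\dots,M-1$.

*Step 1: The policy wastes capacity in most phases.* On $I$, one can devote one thread to the small requests and another to the large ones. By Kingman's bound, $\Phi_{\rm opt}(I)\le C_pT$. Here $C_p\ge1$ depends on $p$ but not on the $\beta_i$.

By Markov's inequality, with probability at least $0.9$, requests spend at most $10\rho C_pT$ total time in the system before $t_0$ under $\pi$. The same holds on $I'$, because $\pi$ is online.

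For $i=1,\dots,p$ in turn, let $\gamma_i$ be given by Lemma 5 with $G=10\rho C_p/\beta_i$, and choose
$$\beta_{i+1}\le\min\{\beta_i/2,\ \gamma_i\beta_i/(2pL)\}.$$
Call phase $i$ *wasteful* if $\mathcal E_i+\mathcal U_i\ge\gamma_i\beta_iT$. On $I'$, each phase is wasteful with probability at least $0.8-o(1)$.

*Step 2: Each wasteful phase leaves a request behind.* With probability $1-o(1)$, all of the following hold on $I'$:

- The bound of Lemma 5(a) holds in every phase.
- Every chunk duration is at most $T^{4/5}$.
- For each large request, of size $k$ say, the first $k$ durations sum to at least $k-T^{4/5}$.

The last two statements follow from finite variance. Assume all three. At most $L-1$ chunks of a large request are cut short, so a completed large request of size $k$ has used at least $k-o(T)$ thread time.

Fix $t\in[t_0,t_0+M\beta T)$ with $Q(t)<p$. Suppose that phase $i$ is wasteful and that its large request has completed by time $t$. Let $z$ be the start of this phase.

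The requests that arrive in $[z,t]$ have nominal work at least $L(t-z)$. Fewer than $p$ of them are unfinished at time $t$. Each unfinished large one has size at most $L\beta_{i+1}T$, and each small one uses $o(T)$ thread time in total. So by time $t$ these requests have received at least
$$L(t-z)+\mathcal E_i-pL\beta_{i+1}T-o(T)$$
thread time.

They can have received at most $L(t-z)-\mathcal U_i$. Thus $\gamma_i\beta_i\le pL\beta_{i+1}+o(1)$, which is false for large $T$.

Hence either $Q(t)\ge p$, or the large request of every wasteful phase is still present. In both cases, $Q(t)$ is at least the number of wasteful phases. For large $T$ this gives $\mathbb EQ(t)\ge p/2$, and so
$$\Phi_\pi(I')\ge pM\beta T/2. \tag{13}$$

*Step 3: A good policy for $I'$.* Downloading $\ell$ chunks greedily on $L$ threads, without redundancy, takes at most their total duration divided by $L$, plus the longest duration. The expected overrun beyond $\ell/L$ is therefore $O(\sqrt\ell)$.

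Divide $[0,t_0)$ into intervals of length $20b$. Release one *cycle* at the end of each interval, and execute the cycles in order. A cycle first serves the $b$ small requests of its interval in turn, each with all threads. It then downloads
$$\ell=\lfloor20bL(1-\beta)-bw_L\rfloor$$
chunks of the large request of the same phase, and waits until all of them finish.

The cycle durations are i.i.d. with finite variance and mean at most $20b(1-\beta)+C\sqrt b$. Choose $b\ge1/\beta$ so large that this is less than $20b$. By Kingman's bound, the small requests have bounded mean flow time, and the last cycle ends at mean time $t_0+O(1)$.

The large requests of the phases still need at most
$$L\beta t_0+t_0/(20b)+p\le3L\beta T$$
chunks for large $T$. Download these next, and then serve the final $M$ requests in order. Each of the final requests has mean flow time at most $4\beta T+o(T)$. Therefore
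$$\Phi_{\rm opt}(I')\le C'T+4M\beta T+o(T),$$
where $C'$ depends on neither $M$ nor $T$.

Choose $M\ge C'/\beta$. Together with (13), this gives
$$\Phi_\pi(I')/\Phi_{\rm opt}(I')\ge p/10-o(1)>\rho$$
for large $T$, which is a contradiction. ∎
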